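# Trajectory Alignment Beyond a Single Data Point: The Edge of Stability to All Orders

Claude

*Autonomous unpublished manuscript*

## Abstract

Song and Yun (2023) showed that gradient descent (GD) at the *Edge of Stability* (EoS) follows a bifurcation diagram that does not depend on the initialization. For convex Lipschitz losses, their proof covers a two-layer linear network and one data point with label zero. They left multiple data points open. We prove an alignment theorem for smooth networks and any number of data points. After logarithmically many steps, the residual $e$ and the normalized tangent kernel $K$ satisfy $K\ell'(e)=2e$ for the rest of training, up to a correction that we expand to every order. GD converges to a global minimum, and we compute the gap between its sharpness and $2/(\text{step size})$. The theorem has one dynamical hypothesis. We verify it, arbitrarily far beyond the stability threshold, for homogeneous networks of any depth on one data point, and for classes of two-layer linear and sigmoid networks on many. In the original setting, the limiting sharpness is independent of the initialization to all orders in the step size.

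## 1 Introduction

GD with step size $\eta$ often trains a network with the sharpness, the top eigenvalue of the loss Hessian, close to $2/\eta$ (Cohen et al., 2021). Song and Yun (2023) found that the path taken in this regime is also highly constrained. For one data point, let $p$ be the residual, $q=2/(\eta\|\nabla_\Theta f\|^2)$ and $r(p)=\ell'(p)/p$. Their main result states that, after $O(\log\eta^{-1})$ steps,
$$\frac{q_t}{r(p_t)}=1+h(p_t)\eta^2+O(\eta^4),\qquad h(p)=-\frac12\Big(\frac{p\,r(p)^3}{r'(p)}+p^2r(p)^2\Big),\tag{1}$$
and that the limiting sharpness is $2/\eta-\eta/|r''(0)|+O(\eta^3)$. It assumes a two-layer linear network, label zero, $|p_0|\le1$, $q_0\in(c_0,1-\delta)$ with $c_0\ge\frac12$, and three extra monotonicity conditions on $r$.

**Motivating observations.** Their experiments also show alignment for deep networks, nonlinear networks and multiple data points, in the last case along curves they could not identify. Two obstacles stand in the way of a proof. The pair $(p,q)$ no longer obeys a closed recursion. In addition, the attraction to the diagram vanishes at the bifurcation point, near which GD spends an infinite amount of time.

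### 1.1 Our contributions

- Section 2 replaces $(p,q)$ by the residual vector and the kernel, and analyzes the resulting diagram $K\ell'(e)=2e$ globally.
- Section 3 proves alignment on this diagram for smooth networks, to all orders and uniformly in time. It also determines the limiting sharpness and the time at which GD crosses the stability threshold.
- Section 4 verifies the hypothesis of these theorems for three classes of networks, with nonzero labels allowed. In the sigmoid class, any number of kernel eigenvalues may start above the threshold. We also extend (1) to all orders and all $q_0\in(0,1)$, without the three monotonicity conditions. We assume $r\in C^\infty$, where Song and Yun assume $C^4$.

### 1.2 Related works

Ahn et al. (2023) proved that the limiting sharpness for the objective $\ell(xy)$ is $2/\eta-O(\eta)$ for losses such as log-cosh. Gan (2026a) extended the first correction of Song and Yun to non-even losses on this two-parameter objective, with error $O(\eta^{5/3})$ and initialization near the threshold. We do not treat non-even losses.

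For general losses with a manifold of minima, Gan (2026b) gives a local convergence theorem around a minimum of sharpness $2/\eta$. The transversality condition in Definition 3.1 is the same as the one used there. That theorem does not give alignment estimates or the limiting sharpness. MacDonald and Vidal (2026) obtain a normal form and convergence theorems for least squares near a manifold of flat minima.

Litman (2026) characterizes period-2 orbits through a potential and a nonlinear eigenvalue equation. Equation (3) and the function $\Phi_K$ below are instances of these. The idea that oscillation drives GD toward flatter regions appears in Arora et al. (2022), Ma et al. (2022) and Damian et al. (2023). Berthier (2026) derives a time-averaged description of EoS by separating timescales.

Our scaling is that of Chizat et al. (2019). Blow-up and order-by-order construction of slow manifolds are standard in singular perturbation theory; for maps, see Arcidiacono et al. (2019) and Jelbart and Kuehn (2022). We prove all the estimates of this kind that we need.

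## 2 Preliminaries

**Notations.** Smooth means $C^\infty$. Fix a nonzero subspace $V\subseteq\mathbb R^n$. A *kernel* is a positive semidefinite matrix $K$ with range $V$. Its pseudoinverse $K^+$ defines the norm $\|u\|_K^2=u^\top K^+u$ on $V$. Eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ refer to operators on $V$, with $\lambda_2=0$ if $\dim V=1$. For symmetric $A$, the operator $KA$ is self-adjoint for $\|\cdot\|_K$, with Rayleigh quotient $u^\top Au/\|u\|_K^2$. The sharpness is $\lambda_{\max}(\Theta)$.

### 2.1 Problem settings

We run GD with step size $\eta$ on $\frac1n\sum_i\ell(f(x_i;\Theta)-y_i)$.

**Assumption 2.1.** The loss $\ell$ is smooth, even and Lipschitz, with $\ell''>0$ and $\ell''(0)=1$. The function $r(s)=\ell'(s)/s$ has $r'(s)<0$ for $s>0$, and $r''(0)<0$.

Both $\log\cosh s$ and $\sqrt{1+s^2}$ qualify. We apply $\ell'$ to vectors entrywise, and put $R(z)=\operatorname{diag}r(z_i)$ and $H(z)=\operatorname{diag}\ell''(z_i)$. Since $\ell''=r+sr'$, we have $0\prec H\preceq R\preceq I$, and $z^\top H(z)z<z^\top R(z)z<\|z\|^2$ for $z\ne0$.

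### 2.2 Canonical reparameterization

Let $F:\mathbb R^D\to V$ have Jacobian $J$, and let $\Omega$ be the open set where $F$ is smooth and $J$ maps onto $V$. For labels $y\in V$ and small $\epsilon>0$, consider
$$\theta_{t+1}=\theta_t-\epsilon J(\theta_t)^\top\ell'(e_t),\qquad e_t=F(\theta_t)/\epsilon-y.\tag{2}$$
This is exactly GD, with residual vector $e_t$, in two situations.

- **Homogeneous networks.** The output vector $F(\Theta)$ is positively homogeneous of degree $L>1$. Put $\theta=(\eta/n)^{1/(2L-2)}\Theta$ and $\epsilon=(\eta/n)^{L/(2L-2)}$. The setting of (1) has $L=2$ and $\epsilon=\eta$.
- **Scaled networks.** The output vector is $F(\theta)/\epsilon$ for an arbitrary $F$, with $\Theta=\theta$ and $\eta=n\epsilon^2$.

In both, $K=JJ^\top$ is $\eta/n$ times the tangent kernel. Write $\lambda_i(\theta)=\lambda_i(K(\theta))$. The generalized coordinate $q$ of Song and Yun is $2/\lambda_1(\theta)$, and the sharpness at a global minimum is $\lambda_1(\theta)/\eta$. We specify a run by $(\theta_0,e_0)$, which determines $y$.

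Let $\Pi$ be the orthogonal projection onto $\ker J$. When $\lambda_1$ is simple, let $\phi$ be a unit top eigenvector of $K$.

### 2.3 Bifurcation analysis

For a linear model with kernel $K$, the update is $e\mapsto-G_K(e)$, where $G_K(z)=K\ell'(z)-z$. A *cycle* of $K$ is a vector $z\ne0$ with
$$K\ell'(z)=2z,\tag{3}$$
so that $\{\pm z\}$ is a period-2 orbit. It is *stable* if $\lambda_1(KH(z))<2$. For $n=1$, equation (3) reads $q=r(p)$. Define $\Phi_K(z)=\|z\|_K^2-\sum_i\ell(z_i)$ on $V$.

**Lemma 2.2 (global bifurcation).** If $\lambda_1(K)\le2$, there is no cycle. If $\lambda_1(K)>2$, the following hold.

1. If $\lambda_2(K)<2$, or if all entries of $K$ are positive, then $\Phi_K$ has exactly two global minimizers $\pm z(K)$. They are stable cycles.
2. If $\lambda_2(K)<2$, every orbit of $G_K$ converges to $0$ or $\pm z(K)$. For real-analytic $\ell$, the points whose orbits converge to $0$ form a closed null set.

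*Proof.* A cycle satisfies $2\|z\|_K^2=z^\top R(z)z<\|z\|^2$, which forces $\lambda_1>2$.

(1) The function $\Phi_K$ is coercive, and its nonzero critical points are the cycles. Since $\lambda_1>2$, the origin is not a minimizer, so a cycle exists. If $\lambda_2(K)<2$, then $\lambda_2(KR(z))<2$. Hence $2$ is the simple top eigenvalue of $KR(z)$ for every cycle $z$.

If $K$ has positive entries, iterate the monotone bounded map $z\mapsto K\ell'(z)/2$ from a small multiple of the Perron vector. The iterates increase to a positive cycle. By Perron–Frobenius, $2$ is again the simple top eigenvalue of $KR(z)$.

For such a cycle, $Q(u)=\|u\|_K^2-\frac12u^\top R(z)u$ is nonnegative on $V$ and vanishes only on $\mathbb Rz$. Thus $2\|u\|_K^2-u^\top H(z)u=2Q(u)+u^\top(R-H)u>0$ for $u\ne0$, which is stability. Strict concavity of $s\mapsto\ell(\sqrt s)$ gives $\Phi_K(u)-\Phi_K(z)\ge Q(u)$, with equality only if $|u_i|=|z_i|$ for all $i$. So $\pm z$ are the only global minimizers.

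(2) The argument above shows that $0$ and $\pm z(K)$ are the only fixed points. For $z'=G_K(z)$ we have $z'+z=K\ell'(z)$, and therefore
$$\Phi_K(z)-\Phi_K(z')=\sum_i\big[\ell(z_i')-\ell(z_i)-\ell'(z_i)(z_i'-z_i)\big].$$
This is nonnegative, and at least $c\|z'-z\|^2$ on bounded sets. Every orbit is therefore bounded, with increments tending to zero, and so converges to one of the three fixed points. The basins of $\pm z(K)$ are open.

The matrix $DG_K(0)=K-I$ expands $\phi$ and contracts $\phi^\perp$. In a small closed ball about $0$, differences of orbits that start parallel to $\phi$ stay in a cone around $\phi$ and grow. The points whose orbits remain in the ball thus meet each line parallel to $\phi$ at most once, and form a null set.

It remains to see that preimages of null sets are null. The analytic function $\det(KH(z)-I)$ is not identically zero, because $\ell''$ is integrable and so $KH\to0$ along a sequence on a generic ray. Hence $G_K$ is a local diffeomorphism off a null set. ∎

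## 3 Trajectory Alignment of GD: General Networks

On the timescale $\tau=\epsilon^2t$, the center of the oscillation will follow the *slow flow*
$$\dot\xi=-\tfrac14\,\Pi(\xi)\,\nabla_\xi\big(g^\top K(\xi)g\big),\qquad g=\ell'(z),\qquad K(\xi)\ell'(z)=2z,\tag{4}$$
where $g$ is held fixed in the gradient and $z$ is continuous in $\tau$.

**Definition 3.1.** A point $\xi\in\Omega$ is an *edge point* if $\lambda_1(\xi)=2>\lambda_2(\xi)$ and $\Pi\nabla\lambda_1(\xi)\ne0$. A pair $(\bar\theta,\bar e)\in\Omega\times V$ is *admissible* if:

- the $G_{K(\bar\theta)}$-orbit of $\bar e$ converges to a stable cycle $\bar z(0)$;
- the solution $(\bar\xi,\bar z)$ of (4) from $(\bar\theta,\bar z(0))$ consists of stable cycles for all $\tau\ge0$, and converges to $(\xi_\infty,0)$ for an edge point $\xi_\infty$.

Admissibility does not involve $\epsilon$, and Section 4 verifies it for concrete networks. The next two theorems are proved in Appendix A.

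**Theorem 3.2 (EoS regime, Phase I).** Let Assumption 2.1 hold. There are smooth $V$-valued functions $h_1,h_2,\dots$, depending only on $F$ and $\ell$, with the following property. Every compact set of admissible pairs has a neighborhood $\mathcal W$ such that, for each $M\ge1$, there are $C,\epsilon_0>0$ for which $e_t\ne0$ and
$$\left\|\frac{K(\theta_t)\ell'(e_t)-2e_t}{\|e_t\|}-\sum_{k=1}^{M-1}\epsilon^kh_k\Big(\theta_t,\|e_t\|,\frac{e_t}{\|e_t\|}\Big)\right\|\le C\epsilon^M$$
whenever $\epsilon<\epsilon_0$, $(\theta_0,e_0)\in\mathcal W$ and $t\ge t_a:=C\log\epsilon^{-1}$. The function $h_k$ has the parity of $k$ in its second argument.

In particular, $\|K(\theta_t)\ell'(e_t)-2e_t\|/\|e_t\|=O(\epsilon\|e_t\|+\epsilon^2)$. The error is relative, so the estimate stays informative as $e_t\to0$. To describe the rest of training, put
$$\gamma(\theta)=\frac{\|\Pi\nabla\lambda_1(\theta)\|^2}{8\,|r''(0)|\,\|\phi(\theta)\|_4^4}.$$

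**Theorem 3.3 (EoS regime, Phase II).** In the setting of Theorem 3.2, GD converges to a global minimum $\theta^*$, and uniformly on $\mathcal W$,
$$\eta\,\lambda_{\max}(\Theta^*)=2-\gamma(\theta^*)\,\epsilon^2+O(\epsilon^4).$$
Moreover, let $\epsilon\to0$ and let $(\theta_0,e_0)$ tend to an admissible pair. Then $(\theta_t,(-1)^te_t)-(\bar\xi,\bar z)(\epsilon^2t)\to0$ uniformly in $t\ge t_a$. The last time with $q_t\le1$ is
$$t_b=(1+o(1))\,\frac{\log\epsilon^{-1}}{\gamma(\xi_\infty)\,\epsilon^2}.$$

**The shape of the curve.** With $p$ the mean residual, Song and Yun observed curves narrower than $q=r(p)$. The diagram (3) has this property whenever $\ell''$ is nonincreasing on $[0,\infty)$. Indeed, $\|z\|^2/\lambda_1\le\|z\|_K^2=\frac12z^\top\ell'(z)$, and $s\mapsto\sqrt s\,\ell'(\sqrt s)$ is concave. Jensen's inequality gives
$$q\le \frac{z^\top\ell'(z)}{\|z\|^2}\le r\big(\|z\|/\sqrt n\big)\le r(p).$$

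## 4 Trajectory Alignment of GD: Concrete Networks

Let $X$ be the matrix with rows $x_i^\top$. The proofs for this section are in Appendix B.

**Theorem 4.1 (admissible initializations).** Suppose that $F(\bar\theta)=0$, that $\lambda_1(\bar\theta)>2$, and that the $G_{K(\bar\theta)}$-orbit of $\bar e$ converges to $\pm z(K(\bar\theta))$. Then $(\bar\theta,\bar e)$ is admissible in each of the following cases.

- **(a) Homogeneous networks.** Here $n=1$, and $F$ is smooth off the origin and homogeneous of degree $L>1$.
- **(b) Two-layer linear networks.** Here $F(U,v)=XU^\top v$ and $V=\operatorname{range}X$, with $\bar v\ne0$ and $(\|\bar U\|_2^2+\|\bar v\|^2)\lambda_2(XX^\top)<2$.
- **(c) Two-layer sigmoid networks.** Here $F_i=(mn)^{-1/2}\sum_{k=1}^mv_k\sigma(u_k^\top x_i)$ with $\sigma$ logistic, and $V=\mathbb R^n$. The inputs are linearly independent and satisfy $x_i^\top x_j\ge0$.

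The condition $F(\bar\theta)=0$ is automatic in the limit if the labels and the initial residual are bounded, since $F(\theta_0)=\epsilon(y+e_0)$. By Lemma 2.2, the condition on $\bar e$ holds on a nonempty open set. For analytic $\ell$, it holds for almost every $\bar e$ in (a), in (b), and in (c) when $\lambda_2(\bar\theta)<2$. If $\bar U^\top\bar U$ is a multiple of the identity, the inequality in (b) says exactly that $\lambda_2(\bar\theta)<2$.

Case (a) includes linear networks of depth $L$. Their limiting sharpness is $2/\eta-\Theta(\eta^{1/(L-1)})$. In case (b), for bounded labels,
$$\lambda_{\max}(\Theta^*)=\frac2\eta-\frac{\|X^\top\phi\|^2}{n^2\,|r''(0)|\,\|\phi\|_4^4}\,\eta+O(\eta^3),\qquad\phi=\phi(\theta^*).\tag{5}$$

We now return to the setting of (1), namely $f=v^\top Ux$ with $\|x\|=1$ and label zero. Let $\mathcal A$ be the set of $(p,q)\in\mathbb R\times(0,1)$ such that the orbit of $p$ under $s\mapsto s-2\ell'(s)/q$ never hits $0$.

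**Theorem 4.2 (independence of initialization to all orders).** Let Assumption 2.1 hold. There are smooth even functions $\tilde h_k$ and constants $c_k$, depending only on $\ell$, such that for every $M$,
$$\frac{q_t}{r(p_t)}=1+\sum_{k=1}^{M-1}\tilde h_k(p_t)\eta^{2k}+O(\eta^{2M})\quad\text{for all }t\ge t_a=O(\log\eta^{-1}),$$
$$\lambda_{\max}(\Theta^*)=\frac2\eta+\sum_{k=1}^{M-1}c_k\eta^{2k-1}+O(\eta^{2M-1}),$$
uniformly for $(p_0,q_0)$ in compact subsets of $\mathcal A$. With $a=|r''(0)|$,
$$\tilde h_1=h,\qquad c_1=-\frac1a,\qquad c_2=\frac1{a^2}-\frac{r^{(4)}(0)}{6a^4},\qquad t_b\sim a\,\eta^{-2}\log\eta^{-1}.$$

For log-cosh, the limiting sharpness is $\frac2\eta-\frac32\eta-\frac9{20}\eta^3+O(\eta^5)$. Song and Yun's bound on the crossing time was $t_b=\Omega((1-q_0)\eta^{-2})$. Some restriction such as compactness is necessary, because leaving a tiny $p_0$ takes order $\log|p_0|^{-1}$ steps.

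## 5 Conclusion

With several data points, the bifurcation diagram of Song and Yun becomes the equation $K\ell'(e)=2e$, and GD follows it through the bifurcation point. Our constants depend on the network and the data, and we require realizable labels and a bounded initial residual. Outside Theorem 4.1, admissibility remains a hypothesis. It excludes secondary bifurcations and several eigenvalues reaching the threshold together. Those cases, and the squared loss, are not covered here.

## A Proofs for General Networks

Lemma A.1 separates slow and fast variables. We then write the residual in polar coordinates, where the diagram is a smooth manifold through the bifurcation point (Lemma A.2). Lemma A.3 corrects its defining equation to any order. Lemma A.4 bounds the growth of the corrected defect, and Lemma A.5 gives the decay of the amplitude near the edge. The defect may grow by a power of $1/\epsilon$ before the dynamics freezes. We absorb this loss by starting from a higher order.

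### A.1 Slow and fast variables

Put $J^\dagger=J^\top K^+$ and $\xi=\theta-\epsilon J^\dagger(\theta)e$.

**Lemma A.1.** On compact subsets of $\Omega\times V$, for small $|\epsilon|$, the iteration (2) takes the form
$$\xi'=\xi+\epsilon^2S(\xi,e,\epsilon),\qquad e'=e-K(\xi)\ell'(e)+\epsilon B(\xi,e,\epsilon).\tag{6}$$
Here $S$ and $B$ are smooth, are $O(\|e\|^2)$, and are unchanged by $(e,\epsilon)\mapsto(-e,-\epsilon)$. If $K(\xi)\ell'(e)=2e$, then $S(\xi,e,0)$ is the vector field in (4).

*Proof.* Let $g=\ell'(e)$ and $w=J^\top g$. Taylor expansion at $\theta$ and the identity $J^\dagger Jw=w$ give
$$e'=e-Jw+\tfrac\epsilon2(\partial_wJ)w+O(\epsilon^2\|e\|^3),$$
$$\xi'-\xi=\epsilon^2\big[(\partial_wJ^\dagger)(e-Jw)-\tfrac12J^\dagger(\partial_wJ)w\big]+O(|\epsilon|^3\|e\|^3),$$
with smooth remainders. By the implicit function theorem, $\theta$ is a smooth function of $(\xi,\epsilon e)$, and $\theta-\xi=O(|\epsilon|\|e\|)$. This yields (6). The symmetry holds because $\ell'$ is odd.

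If $e=Jw/2$, the bracket equals $-\frac12\partial_w(J^\dagger J)w=\frac12(\partial_w\Pi)w$. Differentiating $\Pi J^\top g=0$ with $g$ fixed gives $(\partial_w\Pi)w=-\Pi\nabla^2(g^\top F)w=-\frac12\Pi\nabla(g^\top Kg)$. ∎

Write $e=\rho\omega$, with $\rho\in\mathbb R$ and $\omega$ in the unit sphere $\mathbb S$ of $V$. For $\zeta=(\xi,\rho,\omega)\in\Omega\times\mathbb R\times\mathbb S$, define the smooth functions
$$\Delta_0=K(\xi)R(\rho\omega)\omega-2\omega,\qquad W=\omega+\Delta_0-\epsilon B(\xi,\rho\omega,\epsilon)/\rho.$$
Then $e'=-\rho W$. Where $W\ne0$, the iteration lifts to
$$T_\epsilon(\zeta)=\big(\xi+\epsilon^2S,\ -\rho\|W\|,\ W/\|W\|\big).$$
Let $\iota\zeta=(\xi,-\rho,\omega)$ and $j\zeta=(\xi,-\rho,-\omega)$. We have $T_{-\epsilon}\iota=\iota T_\epsilon$ and $T_\epsilon j=jT_\epsilon$, and $T_0=\iota$ on $\{\Delta_0=0\}$.

Let $\mathcal D$ be the set of zeros of $\Delta_0$ at which either $\rho\omega$ is a stable cycle, or $\rho=0$ and $\xi$ is an edge point. Put $\mathcal D_0=\mathcal D\cap\{\rho=0\}$. Near $\mathcal D_0$, choose the sign of $\phi$ so that $\phi$ is close to $\omega$, and set $a(\xi)=|r''(0)|\|\phi\|_4^4$. Projecting the definition of $\Delta_0$ onto $\phi^\perp$ and onto $\phi$ gives, near $\mathcal D_0$,
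$$\|\omega-\phi(\xi)\|\le C(\rho^2+\|\Delta_0\|),\tag{7}$$
$$\lambda_1(\xi)-2=\big(a(\xi)+O(\rho^2+\|\Delta_0\|)\big)\rho^2+\frac{\phi^\top\Delta_0}{\phi^\top\omega}.\tag{8}$$

**Lemma A.2.**

1. The set $\mathcal D$ is open in $\{\Delta_0=0\}$, and $\Delta_0$ is a submersion along $\mathcal D$. Near a point of $\mathcal D\setminus\mathcal D_0$, the pair $(\xi,\Delta_0)$ is a coordinate system.
2. On $\mathcal D$ near $\mathcal D_0$, we have $d\rho\ne0$, and $2-\lambda_1(KH)$ is $\rho^2$ times a positive smooth function.
3. Near $\mathcal D_0$, the slow flow satisfies $\dot\rho=-(\gamma(\xi)+O(|\rho|))\rho$.

*Proof.* On $\mathcal D\setminus\mathcal D_0$, the derivative of $\Delta_0$ in $e$ is $(KH-2I)/\rho$, which is invertible. On $\mathcal D_0$ we have $d\Delta_0=(K-2I)d\omega+(dK)\omega$. The first term spans $\omega^\perp$, and the $\omega$-component of the second is $d\lambda_1\ne0$. So $\Delta_0$ is a submersion there too, and $\partial_\rho$ is tangent to its zero set.

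Next, $H=I-\frac32|r''(0)|\rho^2\operatorname{diag}(\omega_i^2)+O(\rho^4)$. At zeros of $\Delta_0$ near $\mathcal D_0$, first-order eigenvalue perturbation, (7) and (8) give
$$\lambda_1(KH)=\lambda_1(\xi)-3a\rho^2+O(\rho^4)=2-2a\rho^2+O(\rho^4).$$
These zeros therefore belong to $\mathcal D$. Stability is an open condition, so (1) and (2) follow.

The $\phi^\perp$-component of $\Delta_0=0$ determines $\omega$ smoothly from $(\xi,\rho)$. Hence $\mathcal D$ is locally given by $\lambda_1(\xi)-2=\rho^2\tilde a(\xi,\rho)$, with $\tilde a$ smooth and $\tilde a=a+O(\rho^2)$ on $\mathcal D$. Since $g=\rho\phi+O(|\rho|^3)$, we have $\dot\xi=-\frac14\rho^2\Pi\nabla\lambda_1+O(\rho^4)$. Differentiating the local equation gives
$$-\tfrac14\rho^2\|\Pi\nabla\lambda_1\|^2+O(\rho^4)=(2a+O(|\rho|))\rho\dot\rho,$$
which is (3). ∎

### A.2 Correcting the diagram to all orders

Say that a function has *type $k$* if $\iota$ multiplies it by $(-1)^k$, and $j$ multiplies it by $-1$ (for vector values) or by $1$ (for operator values).

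**Lemma A.3.** There are a neighborhood $\mathcal U$ of $\mathcal D$, smooth $V$-valued functions $\Delta_k$ and smooth operator-valued functions $\Lambda_k$, both of type $k$, with the following property. For every $N\ge1$, the sums $\Delta^N=\sum_{k<N}\epsilon^k\Delta_k$ and $\Lambda^N=\sum_{k<N}\epsilon^k\Lambda_k$ satisfy
$$\Delta^N\circ T_\epsilon=\Lambda^N\Delta^N+O(\epsilon^N)\tag{9}$$
locally uniformly on $\mathcal U$. On $\mathcal D$, $\Lambda_0=KH-I$.

*Proof.* Let $\mathcal X$ be the open set obtained by deleting the zeros of $\Delta_0$ that are not in $\mathcal D$. Then $\mathcal D$ is a closed submanifold of $\mathcal X$. We define $\Delta_k$ on $\mathcal X$, and $\Lambda_k$ on $\mathcal U=\{\zeta\in\mathcal X:\|\Delta_0\|<\frac12,\ T_0\zeta\in\mathcal X\}$.

The fundamental theorem of calculus gives $\Delta_0\circ T_0=\Lambda_0\Delta_0$, where
$$\Lambda_0=\frac{K\int_0^1H(\rho\omega+s\rho\Delta_0)\,ds-I}{\|\omega+\Delta_0\|}.$$
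This is (9) for $N=1$.

Assume (9) for $N$, and let $E$ be the coefficient of $\epsilon^N$ in $\Delta^N\circ T_\epsilon-\Lambda^N\Delta^N$. By the symmetries of $T_\epsilon$, it has type $N$. We must solve
$$E+\Delta_N\circ T_0-\Lambda_0\Delta_N=\Lambda_N\Delta_0.\tag{10}$$
On $\mathcal D$, this reads $KH\Delta_N=E$ for odd $N$, and $(KH-2I)\Delta_N=E$ for even $N$. There is a unique smooth solution, except possibly at $\mathcal D_0$ when $N$ is even.

Let $N$ be even and $\zeta_0=(\xi_0,0,\omega_0)\in\mathcal D_0$. We claim that $\omega_0^\top E(\zeta_0)=0$. Put $\xi_s=\xi_0+s\nabla\lambda_1(\xi_0)$. The points $\zeta_s=(\xi_s,0,\phi(\xi_s))$ are fixed by every $T_\epsilon$. The function $\omega_0^\top\Delta_0(\zeta_s)=(\lambda_1(\xi_s)-2)\,\omega_0^\top\phi(\xi_s)$ has a simple zero at $s=0$. So there is $s=O(\epsilon)$ for which $u=\Delta^N(\zeta_s)$ is orthogonal to $\omega_0$. At this fixed point,
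$$\big(2I-K(\xi_0)+O(\epsilon)\big)u=\epsilon^NE(\zeta_0)+O(\epsilon^{N+1}).$$
Since $2I-K(\xi_0)$ is invertible on $\omega_0^\perp$, we get $u=O(\epsilon^N)$. Multiplying the equation by $\omega_0^\top$ now proves the claim.

Near $\mathcal D_0$, let $\pi$ be the top spectral projection of $KH$. On $\mathcal D$, the function $\pi E$ is even under $\iota$ and vanishes at $\rho=0$. It is therefore $\rho^2$ times a smooth function. By Lemma A.2(2), $(KH-2I)^{-1}E$ extends smoothly across $\mathcal D_0$.

In both parities, the solution on $\mathcal D$ has type $N$. Extend it smoothly to $\mathcal X$, and symmetrize under $\iota$ and $j$. The left side of (10) now vanishes on $\mathcal D$. Since $\Delta_0$ is a submersion there, Hadamard's lemma and a partition of unity provide $\Lambda_N$, which we symmetrize in the same way. ∎

Put $d_N(\zeta)=\|\Delta^N(\zeta)\|_{K(\xi)}$.

**Lemma A.4.** Every compact $\Gamma\subset\mathcal D$ has a compact neighborhood $\mathcal N\subset\mathcal U$ and constants $c,C_0>0$, *independent of $N$*, such that for each $N$, all small $\epsilon$ and all $\zeta\in\mathcal N$,
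$$d_N(T_\epsilon\zeta)\le\big(1-c\rho^2+C_0\epsilon^2+C_0d_N(\zeta)\big)d_N(\zeta)+C_N\epsilon^N.$$

*Proof.* On compact subsets of $\mathcal D$, the spectrum of $KH$ is bounded away from $0$, and is at most $2-c'\rho^2$ by Lemma A.2. Hence $\|\Lambda_0\|_K\le1-2c\rho^2$ there. Near $\Gamma$, the distance to $\mathcal D$ is at most $C\|\Delta_0\|$, so $\|\Lambda_0\|_K\le1-2c\rho^2+C\|\Delta_0\|$ on $\mathcal N$.

Since $\Delta_1$ and $\Lambda_1$ are odd in $\rho$,
$$\|\Delta^N-\Delta_0\|+\|\Lambda^N-\Lambda_0\|\le C(\epsilon|\rho|+\epsilon^2)+C_N\epsilon^3.$$
For small $\epsilon$, the last term is at most $\epsilon^2$. Also, $C\epsilon|\rho|\le c\rho^2+C'\epsilon^2$, and one step changes the norm $\|\cdot\|_{K(\xi)}$ by a factor $1+O(\epsilon^2)$. The result follows from (9). ∎

**Lemma A.5.** Suppose that $\zeta$ is near a point of $\mathcal D_0$ and $\|\Delta^4(\zeta)\|\le\epsilon^3$. Then the amplitude $\rho''$ of $T_\epsilon^2\zeta$ satisfies
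$$\rho''=\rho\,\exp\!\big(-2\epsilon^2[\omega^\top\Delta_2(\zeta)+O(|\rho|+\epsilon)]\big).\tag{11}$$
Moreover, $\omega^\top\Delta_2=\gamma(\xi)$ on $\mathcal D_0$.

*Proof.* By (9), $\Delta_0=-\epsilon\Delta_1-\epsilon^2\Delta_2+O(\epsilon^3)$ at both $\zeta$ and $T_\epsilon\zeta$. At both points, therefore,
$$\log\|W\|=\epsilon b-\epsilon^2\omega^\top\Delta_2+O(\epsilon^2|\rho|+\epsilon^3),\qquad b=-\omega^\top\big(\Delta_1+B(\xi,\rho\omega,0)/\rho\big).$$
The function $b$ is smooth and odd in $\rho$, and $T_\epsilon\zeta=\iota\zeta+O(\epsilon|\rho|+\epsilon^2)$. The two $b$-terms thus cancel up to the stated error, which gives (11).

Now fix $\zeta\in\mathcal D\setminus\mathcal D_0$ near $\mathcal D_0$. Near $\zeta$, the set $\{\Delta^4=0\}$ is a graph over $\xi$ that depends smoothly on $\epsilon$. Let $\zeta_\epsilon$ be its point over the $\xi$-coordinate of $\zeta$. By (9), $T_\epsilon^2\zeta_\epsilon$ is within $O(\epsilon^4)$ of this graph. By Lemma A.1, its $\xi$-coordinate has moved by $2\epsilon^2\dot\xi+O(\epsilon^3)$. Hence its amplitude has moved by $2\epsilon^2\dot\rho+O(\epsilon^3)$.

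Letting $\epsilon\to0$ in (11) gives $\dot\rho/\rho=-\omega^\top\Delta_2(\zeta)+O(|\rho|)$. Now let $\rho\to0$ and compare with Lemma A.2(3). ∎

### A.3 Proof of Theorem 3.2

By compactness, it suffices to treat $(\theta_0,e_0)$ within a small distance $\delta$ of one admissible pair. Lift its slow solution to $\bar\zeta(\tau)=(\bar\xi,\|\bar z\|,\bar z/\|\bar z\|)$. Every limit of $\bar z/\|\bar z\|$ is an eigenvector of $K(\xi_\infty)$ with eigenvalue $2$, so $\bar\zeta$ converges to some $\zeta_\infty\in\mathcal D_0$. Let $\Gamma$ consist of this curve, its image under $\iota$, and $\zeta_\infty$. Take $\mathcal N$ from Lemma A.4, invariant under $\iota$, and write $\gamma_\infty=\gamma(\xi_\infty)$.

Choose a small radius $\beta$ about $\zeta_\infty$, and then $\beta'\ll\beta$. Choose $\tau_1$ with $\|\bar\zeta(\tau)-\zeta_\infty\|\le\beta'/2$ for $\tau\ge\tau_1$. By Lemma A.2(1), there are $\alpha,C_1>0$ such that, for $\tau\le\tau_1$, every $\zeta$ within $\alpha$ of $\bar\zeta(\tau)$ lies in $\mathcal N$ and satisfies
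$$\|\zeta-\bar\zeta(\tau)\|\le C_1\big(\|\xi-\bar\xi(\tau)\|+\|\Delta_0(\zeta)\|\big).\tag{12}$$
We choose $\delta$ after these constants and independently of $M$. We may assume $M\ge4$. Set $A=4(M+1)/\gamma_\infty$, fix an integer $N\ge M+3+2C_0A$, and put
$$t_1=\lfloor\epsilon^{-1}\rfloor,\qquad t_2=\lfloor\tau_1\epsilon^{-2}\rfloor,\qquad t_3=\lceil A\epsilon^{-2}\log\epsilon^{-1}\rceil.$$
Finally, $\epsilon$ is taken small. While $e_t\ne0$, the points $\zeta_t=(\xi_t,(-1)^t\|e_t\|,(-1)^te_t/\|e_t\|)$ form an orbit of $T_\epsilon$.

**Step 1: reaching the diagram.** The derivative of $G_{K(\bar\theta)}$ at $\bar z(0)$ has $K(\bar\theta)$-norm below $1$. So this map sends a small closed ball $\mathcal O$ about $\bar z(0)$ into its interior. The orbit of $\bar e$ enters that interior at some time $t_0$. By (6) and continuity, for small $\delta$ and $\epsilon$,
$$(-1)^te_t\in\mathcal O,\qquad\|\xi_t-\bar\theta\|\le\delta+C\epsilon\qquad(t_0\le t\le t_1).$$
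For small $\mathcal O$ and $\delta$, the point $\iota^t\zeta_t$ is then within $\alpha/2$ of $\bar\zeta(0)$, and the factor in Lemma A.4 is at most $1-c\|\bar z(0)\|^2/2$. Therefore $d_N(\zeta_t)\le C_N\epsilon^N$ for $t_a\le t\le t_1$, where $t_a=O_N(\log\epsilon^{-1})$.

**Step 2: the defect stays small in $\mathcal N$.** Let $t_1\le t\le t_3$, and suppose that $\zeta_s\in\mathcal N$ for $t_1\le s\le t$. While $d_N\le\epsilon^2$, the factor in Lemma A.4 is at most $1+2C_0\epsilon^2$. Induction and the choice of $N$ give
$$d_N(\zeta_t)\le C_N(t+1)(1+2C_0\epsilon^2)^t\epsilon^N\le\epsilon^M.\tag{13}$$
In particular, $\|\Delta^4(\zeta_t)\|\le\epsilon^3$, $\Delta_0(\zeta_t)=O(\epsilon)$ and $\zeta_{t+1}=\iota\zeta_t+O(\epsilon)$. The next two steps show that the orbit does stay in $\mathcal N$ until $t_3$.

**Step 3: following the slow flow.** Let $u_t=\|\xi_t-\bar\xi(\epsilon^2t)\|$, so that $u_{t_1}=O(\delta+\epsilon)$. As long as $t<t_2$ and $\iota^t\zeta_t$ is within $\alpha$ of $\bar\zeta(\epsilon^2t)$, Lemma A.1, (12) and Step 2 give $u_{t+1}\le u_t+C_2\epsilon^2(u_t+\epsilon)$. By Grönwall's inequality and (12),
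$$\|\iota^t\zeta_t-\bar\zeta(\epsilon^2t)\|\le C_3(\delta+\epsilon).\tag{14}$$
Choose $\delta$ so that the right side is below $\min(\alpha,\beta')/4$. Each step changes the left side by $O(\epsilon)$. So (14) holds on all of $[t_1,t_2]$, and $\|\zeta_{t_2}-\zeta_\infty\|\le\beta'$.

**Step 4: passing the bifurcation point.** Let $t_2\le t\le t_3$. As long as the orbit is within $\beta$ of $\zeta_\infty$, Lemma A.5 gives $|\rho_{t+2}|\le\exp(-\gamma_\infty\epsilon^2)|\rho_t|$. Hence
$$|\rho_t|\le2\beta'\exp\big(-\gamma_\infty\epsilon^2(t-t_2)/4\big).\tag{15}$$
Since $S=O(\rho^2)$, summation gives $\|\xi_t-\xi_{t_2}\|\le C\beta'^2$. With (7), this yields $\|\zeta_t-\zeta_\infty\|\le C\beta'$, where $C$ does not depend on $\beta'$. We take $C\beta'\le\beta/2$. The orbit then cannot leave the $\beta$-ball, so (13) and (15) hold up to $t_3$.

**Step 5: the infinite tail.** By (15), $|\rho_{t_3}|=O(\epsilon^{M+1})$, so $\Delta_0=-\epsilon^2\Delta_2+O(\epsilon^3)$ at $\zeta_{t_3}$. Equation (8) and Lemma A.5 give $\lambda_1(\xi_{t_3})\le2-\gamma_\infty\epsilon^2/2$. While $\|e_t\|\le\epsilon^2$ and $\|\xi_t-\xi_{t_3}\|\le\epsilon^3$, equation (6) implies
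$$\|e_{t+1}\|\le\big(\|(I-K(\xi_t))|_V\|+C\epsilon^3\big)\|e_t\|\le(1-\gamma_\infty\epsilon^2/4)\|e_t\|.$$
The total further displacement of $\xi$ is then $O(\rho_{t_3}^2)$. Both conditions thus persist forever, and (15) holds for all $t\ge t_2$.

For the direction, note that $W=(K-I)\omega+O(|\rho|)$. Near $\zeta_\infty$, the top eigenvalue of $K-I$ strictly dominates the others in absolute value. So for a fixed $\nu<1$,
$$\|\omega_{t+1}-\phi(\xi_{t+1})\|\le\nu\|\omega_t-\phi(\xi_t)\|+C|\rho_t|.$$
By induction from $t_2$, the quantity $\|\omega_t-\phi(\xi_t)\|$ is at most a constant times the right side of (15). Therefore $\zeta_t$ converges to a point $\zeta^*=(\theta^*,0,\phi(\theta^*))$, and $\zeta_t-\zeta_{t_3}=O(\epsilon^{M+1})$ for $t\ge t_3$. Also $W\ne0$ from time $t_0$ on, so $e_t\ne0$.

Together, the five steps give $\Delta^M(\zeta_t)=O(\epsilon^M)$ for all $t\ge t_a$. By the symmetry $j$, the same bound holds at $(\xi_t,\|e_t\|,e_t/\|e_t\|)$. Define $h_k$ by the Taylor expansion
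$$\Delta^M\big(\theta-\epsilon\rho J^\dagger(\theta)\omega,\rho,\omega\big)=\Delta_0(\theta,\rho,\omega)-\sum_{k=1}^{M-1}\epsilon^kh_k(\theta,\rho,\omega)+O(\epsilon^M).$$
These functions are smooth on $\mathcal X$, do not depend on $M$, and have the stated parity. ∎

### A.4 Proof of Theorem 3.3

Step 5 shows that $e_t\to0$ and $\theta_t\to\theta^*$. At $\zeta^*$ the odd terms of $\Delta^4$ vanish, so
$$(\lambda_1(\theta^*)-2)\,\phi+\epsilon^2\Delta_2(\zeta^*)=O(\epsilon^4).$$
Since $\nabla\lambda_1\ne0$, the point $\zeta^*$ is within $O(\epsilon^2)$ of $\mathcal D_0$. Lemma A.5 gives $\phi^\top\Delta_2(\zeta^*)=\gamma(\theta^*)+O(\epsilon^2)$, which proves the sharpness formula.

Uniform tracking follows from (12) on $[t_a,t_1]$, from (14) on $[t_1,t_2]$, and from Steps 4 and 5 afterwards, because $\beta$ can be arbitrarily small.

For $t\ge t_2$, equation (8) and $\theta_t-\xi_t=O(\epsilon|\rho_t|)$ give
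$$\lambda_1(\theta_t)-2=(a(\xi_\infty)+O(\beta))\rho_t^2-(\gamma_\infty+O(\beta))\epsilon^2+O(\epsilon|\rho_t|).$$
For a large constant $C$, this is positive when $|\rho_t|\ge C\epsilon$ and negative when $|\rho_t|\le\epsilon/C$. Since $|\rho_{t_2}|\to\|\bar z(\tau_1)\|>0$, equation (11) gives
$$\log|\rho_t|=-(\gamma_\infty+O(\beta))\,\epsilon^2(t-t_2)+O_\beta(1).$$
Hence $\epsilon^2t_b/\log\epsilon^{-1}=\gamma_\infty^{-1}+O(\beta)+o(1)$. Now let $\beta\to0$. ∎

## B Proofs for Concrete Networks

### B.1 Proof of Theorem 4.1

Let $\Omega_*$ be the open set of $\xi\in\Omega$ at which $\lambda_2<2$ or $K$ has positive entries. On $\Omega_*\cap\{\lambda_1>2\}$, the pair $\pm z(K(\xi))$ is continuous by uniqueness of minimizers, and smooth by the implicit function theorem. So (4) is a smooth differential equation there. Consider its maximal solution from $\bar\theta$, defined on $[0,\tau_*)$. Along it, $F=0$ and
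$$g^\top Kg=2z^\top g\ge2\|g\|^2.\tag{16}$$
In each case we will show that
$$\int_0^{\tau_*}\|g\|^2d\tau<\infty,\qquad\xi(\tau)\to\xi_\infty\in\Omega_*,\qquad\Pi\nabla\lambda_1(\xi_\infty)\ne0.\tag{17}$$

This suffices. If $\lambda_1(\xi_\infty)>2$, then either the solution could be continued or the integral would diverge. So $\xi_\infty$ is an edge point. The cycles are bounded because $\ell$ is Lipschitz, and $K(\xi_\infty)$ has none, so $z\to0$. Lemma A.2(3) then forces $\tau_*=\infty$.

**Case (a).** Euler's identity gives $J\xi=LF=0$, so $\Pi\xi=\xi$. As $K$ is homogeneous of degree $2L-2$,
$$\tfrac{d}{d\tau}\|\xi\|^2=-(L-1)\,g^\top Kg.$$
With (16), this bounds the integral in (17). The solution stays in the compact set $\{\|\xi\|\le\|\bar\theta\|,\ K\ge2\}\subset\Omega_*$, where $\|\dot\xi\|\le C\|g\|^2$. It therefore converges. At the limit, $\xi^\top\Pi\nabla\lambda_1=(2L-2)\lambda_1>0$.

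**Case (b).** Here $K=X(U^\top U+\|v\|^2I)X^\top$. The map $F$ is a homogeneous polynomial, so the argument of (a) applies once we know that $\xi_\infty\in\Omega_*$. With $\chi=X^\top g$,
$$\nabla(g^\top Kg)=\big(2U\chi\chi^\top,\ 2\|\chi\|^2v\big),\qquad J\nabla(g^\top Kg)=2(g^\top F)X\chi+2\|\chi\|^2F.\tag{18}$$
The last expression vanishes on $\{F=0\}$. The flow is therefore $\dot U=-\frac12U\chi\chi^\top$ and $\dot v=-\frac12\|\chi\|^2v$.

Both $UU^\top$ and $\|v\|$ are nonincreasing, so $K\preceq(\|\bar U\|_2^2+\|\bar v\|^2)XX^\top$ and $\lambda_2(\xi_\infty)<2$. Since $\int\|\chi\|^2<\infty$, the limit of $v$ is nonzero, and $K(\xi_\infty)$ has range $V$. This proves (17).

To obtain (5), apply (18) at $\theta^*$ with $g=\phi$. There $F=\epsilon y$, so $J\nabla\lambda_1=O(\epsilon)$. Consequently,
$$\|\Pi\nabla\lambda_1\|^2=4\lambda_1\|X^\top\phi\|^2+O(\epsilon^2)=8\|X^\top\phi\|^2+O(\epsilon^2).$$
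Now apply Theorem 3.3 with $\epsilon=\eta/n$.

**Case (c).** Write $K=K^v+K^U$, where
$$K^v_{ij}=\frac1{mn}\sum_k\sigma(u_k^\top x_i)\sigma(u_k^\top x_j),\qquad K^U_{ij}=\frac{x_i^\top x_j}{mn}\sum_kv_k^2\,\sigma'(u_k^\top x_i)\sigma'(u_k^\top x_j).$$
All entries of $K$ are positive, $K^v\preceq I$, and $K^U\succ0$ whenever $v\ne0$. Since $\lambda_1\ge2$ forces $v\ne0$, we have $\{\lambda_1\ge2\}\subset\Omega_*$.

On $\{F=0\}$, the vector $(0,v)$ lies in $\ker J$, and the derivative of $K$ along it is $2K^U$. By (16),
$$\tfrac d{d\tau}\|v\|^2=-g^\top K^Ug\le-\|g\|^2.$$
So $v$ is bounded and the integral in (17) is finite. The functions $\sigma,\sigma',\sigma''$ are bounded, so $\|\dot\xi\|\le C\|g\|^2$ and $\xi$ converges. At the limit, $(0,v)^\top\Pi\nabla\lambda_1=2\phi^\top K^U\phi\ge2$. ∎

### B.2 Proof of Theorem 4.2

Put $\xi=2/q$. One GD step gives exactly
$$\xi'=\xi-\eta^2\ell'(p)\big(4p-\xi\ell'(p)\big),\qquad p'=p-\xi\ell'(p)+\eta^2p\,\ell'(p)^2.\tag{19}$$
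This has the form (6), with $\epsilon=\eta$, $K(\xi)=\xi$ and edge point $\xi=2$. Its slow flow is $\dot\xi=-2z\ell'(z)$ on $\xi=2/r(z)$. This flow decreases to $\xi=2$ and satisfies Lemma A.2(3) with $\gamma=1/a$.

After Lemma A.1, the estimates on $\zeta_t$ in Appendix A use only (6), the condition $\nabla\lambda_1\ne0$, and Lemma A.2(3). They therefore apply to (19). For $q<1$ the origin is repelling, so an orbit of $G_K$ converges to it only by hitting it. By Lemma 2.2, every point of $\mathcal A$ is admissible.

The map (19) depends only on $\eta^2$, so the odd terms in Lemma A.3 can be taken to vanish. The manifold $\mathcal D$ is parameterized by $\rho\in\mathbb R$ and $\omega=\pm1$. Each $\Delta_{2k}$ with $k\ge1$ can thus be taken to be $\omega$ times an even function of $\rho$. Since $\Delta_0=(2r(p)/q-2)\omega$, the bound $\Delta^{2M}(\zeta_t)=O(\eta^{2M})$ gives the expansion of $q_t/r(p_t)$. Letting $t\to\infty$ gives that of the sharpness. The formula for $t_b$ comes from Section A.4.

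It remains to compute the coefficients. By (9), the curve $\xi=2/r(p)+\eta^2\xi_1(p)+\cdots$ defined by these expansions is invariant under (19) as a formal series in $\eta^2$. At order $\eta^2$, invariance reads
$$(2/r)'\,\big(\xi_1\ell'-p\,\ell'^2\big)=-2p\,\ell'.$$
Hence $\xi_1=p^2r+pr^2/r'$, and $\tilde h_1=-r\xi_1/2=h$.

Next write the curve as $\xi=2+\mu+\kappa p^2+O(p^4)$. Expanding $2/r$ and $\xi_1$ at zero gives
$$\kappa=a+\eta^2\Big(2-\frac{r^{(4)}(0)}{6a^2}\Big)+O(\eta^4).$$
At order $p^2$, invariance reads $\kappa\mu(2+\mu)=-\eta^2(2-\mu)$. Solving,
$$\mu=-\frac{\eta^2}a+\frac{\eta^4}{a^2}\Big(1-\frac{r^{(4)}(0)}{6a^2}\Big)+O(\eta^6).$$
The limiting sharpness has the expansion $(2+\mu)/\eta$, which gives $c_1$ and $c_2$. ∎
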